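\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Minimal nonrealizable POMCP-orientations\\ of the $n$-cube for every $n\geq 5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nondegenerate linear complementarity problem with a P-matrix (PLCP) induces an orientation of the $n$-cube, and so does its generalization to oriented matroids (POMCP). Klaus and Miyata showed by enumeration that every POMCP-orientation of the $4$-cube is a PLCP-orientation, and asked whether the two classes differ in higher dimensions. We settle this question in every dimension: the classes coincide if and only if $n\leq4$. In fact, for every $n\geq5$ we construct a POMCP-orientation of the $n$-cube that is not a PLCP-orientation, although all of its proper faces are. Consequently, no finite list of forbidden faces characterizes the PLCP-orientations, even among the POMCP-orientations. The constructions for $n\geq5$ are verified without a computer.
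\end{abstract}

\section{Introduction}
Given $M\in\mathbb R^{n\times n}$ and ${\bm q}\in\mathbb R^n$, the \emph{linear complementarity problem} asks for vectors ${\bm w},{\bm z}\in\mathbb R^n$ with
\[
{\bm w}-M{\bm z}={\bm q},\qquad {\bm w},{\bm z}\geq0,\qquad {\bm w}^T{\bm z}=0.
\]
If all principal minors of $M$ are positive, then $M$ is a \emph{P-matrix} and the problem is a \emph{PLCP}. Such a problem has exactly one solution \cite{CPS92}. Many pivoting methods look for this solution using sign information only. It is therefore natural to ask which sign patterns a PLCP can produce, and whether combinatorial axioms describe them.

\subsection*{PLCP-orientations and POMCP-orientations}
The vertices of the $n$-cube are the subsets of $[n]:=\{1,\dots,n\}$. The edge at $B$ in \emph{direction} $j$ joins $B$ to the symmetric difference $B\oplus\{j\}$. Let $A_B$ be the matrix that takes its $j$th column from $-M$ for $j\in B$ and from the identity matrix for $j\notin B$. A PLCP is \emph{nondegenerate} if no vector $A_B^{-1}{\bm q}$ has a zero entry. Following Stickney and Watson \cite{SW78}, we then let the edge in direction $j$ leave $B$ when $(A_B^{-1}{\bm q})_j<0$. The result is a \emph{PLCP-orientation}, also called a \emph{realizable} orientation. Each of its faces has a unique sink and is again a PLCP-orientation \cite{SW78}.

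The orientation depends only on the oriented matroid of $(I_n,-M,{\bm q})$. Replacing that oriented matroid by an extension of a P-matroid in the sense of Todd \cite{T84} gives the \emph{POMCP-orientations}; see Section~\ref{sec:pre}. Klaus and Miyata compared the two classes by computer.

\begin{thm}[\cite{KM}]\label{thm:KM}
For $n\leq4$, every POMCP-orientation of the $n$-cube is a PLCP-orientation. For $n=4$ they form $6{,}910$ isomorphism classes.
\end{thm}

They asked whether a gap appears in higher dimensions. The existence of nonrealizable oriented matroids does not decide this. An orientation records only a small part of a chirotope, so one has to exclude every matrix that agrees with this part.

\subsection*{Our contribution}
We show that the gap appears in dimension five, and that each further dimension brings a new obstruction.

\begin{thm}\label{thm:main}
For every $n\geq5$ there is an orientation of the $n$-cube such that
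\begin{itemize}
\item[\rm(1)] it is a POMCP-orientation, induced by a uniform oriented matroid;
\item[\rm(2)] it is not a PLCP-orientation;
\item[\rm(3)] each of its proper faces is a PLCP-orientation.
\end{itemize}
\end{thm}

The example for $n=5$ has a short description. For $j\leq4$, the edge in direction $j$ leaves $B$ if and only if $|B\cap[j]|$ is odd. For $C\subseteq[4]$, the edge in direction $5$ points from $C$ to $C\cup\{5\}$ if and only if
\begin{equation}\label{eq:five}
C\in\bigl\{\{2\},\ \{4\},\ \{1,2,3\},\ \{1,3,4\}\bigr\}.
\end{equation}
This orientation is also acyclic and strongly Holt--Klee, as are our examples for all odd $n$ (Section~\ref{sec:last}).

\begin{cor}
The POMCP-orientations and the PLCP-orientations of the $n$-cube coincide if and only if $n\leq4$. Any list of forbidden faces that characterizes the PLCP-orientations among the POMCP-orientations has a member in every dimension $n\geq5$.
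\end{cor}

The first statement combines Theorems~\ref{thm:KM} and~\ref{thm:main}. For the second, each example has a forbidden face by (1) and (2), and this face is not proper by (3).

\subsection*{Related work}
PLCP-orientations have the Holt--Klee property \cite{GMR08}. Develin \cite{D04} built Holt--Klee orientations in which a set of parallel edges can be directed freely. Foniok, G\"artner, Klaus and Sprecher \cite{FGKS14} showed by counting that most orientations of this kind are nonrealizable for large $n$. We borrow the idea of free parallel edges. Borzechowski and Weber \cite[Section 4.1]{BW23} refer in passing to the PLCP-orientations as a proper subclass of the POMCP-orientations; that passage gives neither an example nor a dimension.

Among the Matou\v{s}ek orientations, realizability is characterized by two forbidden $3$-faces \cite{GWW25}. For grids in place of cubes, pseudoline arrangements yield nonrealizable orientations \cite{FGT05}, and deciding realizability is $\exists\mathbb R$-complete \cite{BHHSW26}. For oriented matroids themselves, Bokowski and Sturmfels \cite{BS89} found infinitely many minor-minimal nonrealizable examples.

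Two classical techniques enter our proof. One is the local perturbation of an oriented matroid \cite[Section 7.3]{BLSWZ99}, which Fukuda, Moriyama and Okamoto \cite{FMO09} used to reverse an edge of an associated digraph. The other is the method of biquadratic final polynomials of Bokowski and Richter \cite{BR90}, in which strict inequalities between products of determinants multiply to a contradiction.

\section{Preliminaries on oriented matroids}\label{sec:pre}
We describe oriented matroids by chirotopes and refer to \cite{BLSWZ99} for background. The maximal minors of a real matrix with $n$ rows satisfy the \emph{three-term relation}
\begin{equation}\label{eq:GP}
[R,a,b]\,[R,c,d]-[R,a,c]\,[R,b,d]+[R,a,d]\,[R,b,c]=0,
\end{equation}
where $R$ lists $n-2$ columns and $a,b,c,d$ are four further columns. An alternating sign map on $n$-tuples that is nonzero on all tuples of distinct elements is a (uniform) chirotope if and only if it never gives the same sign to all three summands of \eqref{eq:GP} \cite[Theorem 3.6.2]{BLSWZ99}.

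An $n$-set $H$ of columns is a \emph{circuit-hyperplane} if it is dependent, while every $n$-set obtained from $H$ by exchanging one element is a basis. We need the following form of the perturbation technique.

\begin{prop}\label{prop:relax}
Let $A$ be a real matrix with $n$ rows, and prescribe a nonzero sign for each member of a family $\mathcal H$ of circuit-hyperplanes, each listed in a fixed order. Then some uniform chirotope has these signs and agrees with the signs of all nonzero maximal minors of $A$.
\end{prop}
\begin{proof}
Take the chirotope of a generic matrix close to $A$ and overwrite its values on $\mathcal H$. Relations \eqref{eq:GP} that involve no member of $\mathcal H$ are unaffected. Suppose that one summand involves $H\in\mathcal H$. The four sets in the other two summands arise from $H$ by one exchange, so they are bases of $A$ and keep their signs. These two summands have opposite signs, because the summand involving $H$ vanishes in $A$.
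\end{proof}

\subsection{The oriented matroid complementarity problem}
We name the elements of $[2n+1]$ by $j^+:=j$ and $j^-:=j+n$ for $j\in[n]$, and $q:=2n+1$. Signs are identified with $\pm1$. Whenever a set $B$ of directions is under discussion, we put $s_j:=-1$ for $j\in B$ and $s_j:=1$ otherwise. For a chirotope $\chi$ of rank $n$ and $B\subseteq[n]$, let
\[
\chi(B):=\chi(1^{s_1},\dots,n^{s_n}),
\]
and let $\chi(B[j])$ be the value obtained when the $j$th argument is replaced by $q$.

The oriented matroid defines a \emph{nondegenerate POMCP} if, after negating $\chi$ when necessary,
\begin{equation}\label{eq:P}
\chi(B)=(-1)^{|B|}\quad\text{and}\quad\chi(B[j])\neq0\qquad\text{for all $B$ and $j$.}
\end{equation}
The first condition says that the restriction to $[2n]$ is a \emph{P-matroid}. In the induced \emph{POMCP-orientation}, the edge in direction $j$ leaves $B$ if and only if $\chi(B)\chi(B[j])=-1$. Thus the orientation carries exactly the information in the signs $\chi(B[j])$.

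By Cramer's rule, the chirotope of $(I_n,-M,{\bm q})$ induces the orientation of the PLCP.\footnote{Using $-{\bm q}$ as the last column reverses all edges and changes neither class.} Conversely, if the chirotope of a real matrix satisfies \eqref{eq:P}, then multiplication by the inverse of its first $n$ columns gives a nondegenerate PLCP with the same orientation.

\section{Construction of minimal nonrealizable orientations}
Fix $n\geq5$ and put $m:=n-1$. The letter $C$ always denotes a subset of $[m]$, which we call \emph{even} or \emph{odd} according to its size. The proof of Theorem~\ref{thm:main} has five steps.
\begin{enumerate}
\item Construct a degenerate instance with a circuit-hyperplane for every odd $C$.
\item Perturb it to a POMCP-orientation $\mathcal O_N$ for every family $N$ of odd sets.
\item Prescribe $N$ along a cycle $\Gamma$.
\item Show that a realization of $\mathcal O_N$ would give a quantity that increases strictly all the way around $\Gamma$.
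\item Choose the rest of $N$ so that every facet is realizable.
\end{enumerate}

\subsubsection*{Step 1.}
Let ${\bm e}_1,\dots,{\bm e}_m$ be the unit vectors of $\mathbb R^m$ and put ${\bm e}_{m+1}:=-{\bm e}_1$. Set
\[
(\mu,{\bm c}):=
\begin{cases}
(0,\ {\bm e}_{m+1})&\text{if $n$ is odd,}\\
(\tfrac12,\ {\bm e}_m-{\bm e}_{m-2})&\text{if $n$ is even.}
\end{cases}
\]
For $s=\pm1$ define
\begin{align*}
{\bm v}_j^s&:=s{\bm e}_j-{\bm e}_{j+1}\qquad(j\leq m-2),\\
{\bm v}_{m-1}^s&:=s({\bm e}_{m-1}+\mu{\bm e}_{m+1})-{\bm e}_m,\\
{\bm v}_m^s&:=s{\bm e}_m-(\mu{\bm e}_{m-1}+{\bm e}_{m+1}).
\end{align*}
For $\mu=0$ this is a configuration of the kind called a \emph{swirl} in matroid theory. For $n=5$ it is a special case of M\"obius' mutually inscribed tetrahedra \cite{M28}, in which seven incidences imply the eighth. That incidence theorem motivates the construction.

Let $V_C:=({\bm v}_1^{s_1},\dots,{\bm v}_m^{s_m})$. For odd $C$ define ${\bm p}={\bm p}_C\in\mathbb R^m$ by
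\[
p_j:=s_1\cdots s_{j-1}\quad(j\leq m-1),\qquad p_m:=s_{m-1}(p_{m-1}-\mu).
\]
In particular, $p_1=1$. Let $T$ be the invertible matrix, independent of $C$, given by
\[
T{\bm x}:=\Bigl(x_2,\dots,x_{m-1},\ \frac{x_m}{1-\mu^2},\ \frac{\mu x_{m-1}-x_1}{1-\mu^2}\Bigr)^T.
\]

\begin{prop}\label{prop:det}
Put $\kappa_C:=1-\mu s_{m-1}s_m>0$. Then $\det V_C=\kappa_C(1+s_1\cdots s_m)$. If $C$ is odd, then $V_C$ has rank $m-1$, its left kernel is spanned by ${\bm p}$, and its right kernel is spanned by ${\bm y}:=T{\bm p}$. In this case ${\bm y}$ has no zero entry, ${\bm p}^T{\bm c}\neq0$, and
\begin{equation}\label{eq:first}
\det(V_C-\varepsilon GT^{-1})=\varepsilon\kappa_C\,{\bm p}^TG{\bm p}+O(\varepsilon^2)
\end{equation}
for every $G\in\mathbb R^{m\times m}$.
\end{prop}
\begin{proof}
We have
\begin{equation}\label{eq:col}
{\bm v}_m^{s_m}+s_m{\bm v}_{m-1}^{s_{m-1}}=\kappa_C(s_{m-1}s_m{\bm e}_{m-1}-{\bm e}_{m+1}).
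\end{equation}
After this column operation, the only nonzero entry of row $m$ is $-1$, in column $m-1$. Expand along this row and extract $\kappa_C$. The remaining matrix has diagonal $s_1,\dots,s_{m-2},s_{m-1}s_m$, subdiagonal entries $-1$, and an entry $1$ in the upper right corner. This gives the formula for $\det V_C$, even when $s_1$ is treated as a real variable.

Let $C$ be odd. Then $s_{m-1}s_m=-p_{m-1}$, and hence
\[
y_j=s_1\cdots s_j\quad(j\leq m-2),\qquad y_{m-1}=-s_m/\kappa_C,\qquad y_m=-1/\kappa_C.
\]
Substitution, using \eqref{eq:col}, gives $V_C{\bm y}=0$ and ${\bm p}^TV_C=0$. Differentiating $\det V_C$ with respect to $s_1$ shows that the $(1,1)$ cofactor is $\kappa_Cs_2\cdots s_m=-\kappa_Cy_1p_1\neq0$. So the rank is $m-1$ and $\adj V_C=-\kappa_C{\bm y}{\bm p}^T$. Jacobi's formula now gives \eqref{eq:first}. Finally, ${\bm p}^T{\bm c}=-1$ for odd $n$. For even $n$ we have $|p_m|\in\{\frac12,\frac32\}$ and $|p_{m-2}|=1$, so again ${\bm p}^T{\bm c}\neq0$.
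\end{proof}

For $\delta>0$, let $A$ be the $n\times(2n+1)$ matrix with columns
\[
j^s\mapsto\begin{pmatrix}{\bm v}_j^s\\-\delta\,{\bm c}^TT^{-1}{\bm e}_j\end{pmatrix}\quad(j\leq m),\qquad
n^s\mapsto s\begin{pmatrix}{\bm c}\\1\end{pmatrix},\qquad
q\mapsto\begin{pmatrix}{\bm 0}\\1\end{pmatrix}.
\]
Let $\chi_A$ be its chirotope. Put $H_C:=(1^{s_1},\dots,m^{s_m},q)$. The minor of $A$ on $H_C$ equals $\det V_C$.

\begin{prop}\label{prop:base}
For sufficiently small $\delta$, we have $\chi_A(B)=(-1)^{|B|}$ and $\chi_A(B[j])\neq0$ for all $B\subseteq[n]$ and $j\leq m$. Moreover, $\chi_A(H_C)=1$ for even $C$, and $H_C$ is a circuit-hyperplane for odd $C$.
\end{prop}
\begin{proof}
Let $C=B\cap[m]$. The minor defining $\chi_A(B)$ is $s_n\det(V_C+\delta{\bm c}{\bm c}^TT^{-1})$. For small $\delta$ the last determinant is positive if $C$ is even. If $C$ is odd, it equals $-\delta\kappa_C({\bm p}^T{\bm c})^2+O(\delta^2)$ and is negative. This proves the claim on $\chi_A(B)$. For even $C$ we also have $\det V_C>0$, so $\chi_A(H_C)=1$.

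Let $C$ be odd. Up to scaling, the columns in $H_C$ have exactly one linear dependency. Its coefficients are $y_1,\dots,y_m,\delta{\bm c}^T{\bm p}$, and all are nonzero. These columns span the hyperplane with normal $({\bm p},0)$. The columns $n^\pm$ lie outside it because ${\bm p}^T{\bm c}\neq0$. The column $j^{-s_j}$ lies outside it because $V_{C\oplus\{j\}}$ is nonsingular. Hence $H_C$ is a circuit-hyperplane.

For $j\leq m$, the value $\chi_A(B[j])$ does not depend on $s_j$, so we may assume that $C$ is odd. Its arguments then arise from $H_C$ by one exchange, and it is nonzero.
\end{proof}

We fix such a $\delta$.

\subsubsection*{Step 2.}
Let $N$ be any family of odd sets. By Propositions~\ref{prop:relax} and~\ref{prop:base}, there is a uniform chirotope $\chi_N$ that agrees with all nonzero values of $\chi_A$ and satisfies
\begin{equation}\label{eq:N}
\chi_N(H_C)=
\begin{cases}
1&\text{if $C$ is even or $C\in N$,}\\
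-1&\text{otherwise.}
\end{cases}
\end{equation}
It satisfies \eqref{eq:P}, so it induces a POMCP-orientation $\mathcal O_N$. The edge between $C$ and $C\cup\{n\}$ leaves $C$ if and only if $C\in N$. The edges in the other directions do not depend on $N$.

Let $\mathcal Q$ be the vector space of functions $C\mapsto{\bm p}_C^TG{\bm p}_C$ on the odd sets, where $G\in\mathbb R^{m\times m}$. It contains the constants, since $p_1=1$.

\begin{prop}\label{prop:quad}
If $g\in\mathcal Q$ has no zero and $N=\{C\mid g(C)>0\}$, then $\mathcal O_N$ is a PLCP-orientation.
\end{prop}
\begin{proof}
Let $G$ represent $g$. In $A$, replace each ${\bm v}_j^s$ by ${\bm v}_j^s-\varepsilon GT^{-1}{\bm e}_j$. For small $\varepsilon>0$, all nonzero maximal minors keep their signs. By \eqref{eq:first}, the minor on $H_C$ acquires the sign of $g(C)$ for every odd $C$. The new matrix therefore induces $\mathcal O_N$.
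\end{proof}

\subsubsection*{Step 3.}
Write $n=2k+3$ or $n=2k+4$, where $k\geq1$, and put
\[
I_1:=\{1,\dots,k\},\qquad u:=k+1,\qquad I_2:=\{k+2,\dots,2k+1\},\qquad w:=m.
\]
For odd $n$ these are all the directions in $[m]$. For even $n$ one direction is left over, namely $m-1=2k+2$.

Define the \emph{ladder sets} $\gamma_t\subseteq[k]$, with indices modulo $2k$ and $[0]=\emptyset$, by
\[
\gamma_t:=[t]\quad(0\leq t<k),\qquad \gamma_t:=[2k-1-t]\cup\{k\}\quad(k\leq t<2k).
\]
Consecutive ladder sets differ in one element, and $\gamma_0=\emptyset$, $\gamma_k=[k]$. We write $(\gamma,\gamma')$ for the set $\{u-i\mid i\in\gamma\}\cup\{u+i\mid i\in\gamma'\}$ and put
\[
\alpha_{2t}:=(\gamma_t,\gamma_t),\qquad\alpha_{2t+1}:=(\gamma_{t+1},\gamma_t)\qquad(0\leq t<2k).
\]

For odd $n$, let $\Gamma$ be the cycle $\alpha_0,\alpha_1,\dots,\alpha_{4k-1}$. Color $\alpha_j$ \emph{black} for even $j$ and \emph{white} for odd $j$. For even $n$, put $\alpha_j^*:=\alpha_j\cup\{m-1\}$ and let $\Gamma$ be the cycle
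\[
\alpha_0,\dots,\alpha_{2k-1},\ \alpha_{2k},\ \alpha_{2k}^*,\dots,\alpha_{4k-1}^*,\ \alpha_0^*.
\]
Here $\alpha_{2k}$ and $\alpha_0^*$ are \emph{gray}, and the other vertices are colored by their index as before.

We traverse $\Gamma$ in the listed order. The step after a black vertex has its direction in $I_1$, and the step after a white vertex has its direction in $I_2$. A gray vertex is reached from a white one in direction $m-2$, and is left in direction $m-1$ for a black one. Both of its neighbors satisfy $s_{m-2}=s_{m-1}$.

An odd set $C$ lies \emph{over} $\alpha$ if $C\setminus\{u,w\}=\alpha$. Two odd sets lie over each vertex of $\Gamma$, and they differ in both $s_u$ and $s_w$. Let $Z$ be the family of all odd sets over $\Gamma$.

\begin{defn}
A family $N$ of odd sets is \emph{admissible} if it contains both sets over each black vertex, neither set over a white vertex, and, over each gray vertex, exactly the set with $s_{m-1}=s_m$.
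\end{defn}

For $n=5$ the only admissible family is \eqref{eq:five}.

\subsubsection*{Step 4.}
\begin{thm}\label{thm:nonreal}
If $N$ is admissible, then $\mathcal O_N$ is not a PLCP-orientation.
\end{thm}

Throughout this step, suppose to the contrary that a PLCP induces $\mathcal O_N$, and let $A':=(I_n,-M,{\bm q})$ be its matrix. The chirotope of $A'$ agrees with $\chi_N$ on all tuples $B[j]$. We call the corresponding minors \emph{edge minors}. Unless stated otherwise, determinants are taken in $A'$.

For a vertex $\alpha$ of $\Gamma$, let $[x,y]_\alpha$ be the determinant with $x$ in column $u$, $y$ in column $w$, $q$ in column $n$, and $j^{s_j}$ in every other column $j$. This is an alternating form on the plane $\Pi_\alpha$ obtained from $\mathbb R^n$ by factoring out the $n-2$ fixed columns. Put $c:=n^+$, and call $\{u^+,u^-\}$, $\{w^+,w^-\}$ and $\{c\}$ the three \emph{classes}. If $x,y$ belong to different classes, then $[x,y]_\alpha$ is an edge minor. By \eqref{eq:N},
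\begin{equation}\label{eq:color}
\sgn[u^\sigma,w^\tau]_\alpha=
\begin{cases}
1&\text{if $\alpha$ is black,}\\
(-1)^{|\alpha|}\sigma\tau&\text{if $\alpha$ is white.}
\end{cases}
\end{equation}

Let $e=\alpha\alpha'$ be an edge of $\Gamma$, along which an element $a$ is replaced by its complement $a'$. Let $\langle x,y,z\rangle$ be the determinant obtained from $[y,z]_\alpha$ by putting $x$ in place of $a$, and define
\[
Y_e(x):=\langle a,a',x\rangle=[a',x]_\alpha=-[a,x]_{\alpha'}.
\]
This is a linear form on both $\Pi_\alpha$ and $\Pi_{\alpha'}$. Its values are not edge minors, so their signs have to be deduced. For $x,y$ in different classes put $r_e(x,y):=\sgn([x,y]_\alpha[x,y]_{\alpha'})$.

\begin{prop}\label{prop:force}
Let $x,y,z$ belong to three different classes and satisfy $r_e(x,y)\neq r_e(x,z)$. If the minor $Y_e(x)$ is nonzero in $A$, then it has the same sign in $A'$.
\end{prop}
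\begin{proof}
One of the three-term relations reads
\[
Y_e(x)\,\langle x,y,z\rangle=[x,y]_\alpha[x,z]_{\alpha'}-[x,z]_\alpha[x,y]_{\alpha'}.
\]
All factors other than $Y_e(x)$ are edge minors, and the two products on the right have opposite signs. The signs of the edge minors therefore determine the sign of $Y_e(x)$, in the same way for $A'$ and for $\chi_N$. Finally, $\chi_N$ agrees with the nonzero values of $\chi_A$.
\end{proof}

The signs in $A$ are read off from a planar picture. Factor $\mathbb R^m$ by the vectors ${\bm v}_j^{s_j}$ with $j\notin\{u,w\}$, and use the images of ${\bm e}_{2k+2}$ and ${\bm e}_{m+1}$ as a basis. In $A$, the bracket $[x,y]_\alpha$ is the determinant of the images of $x$ and $y$, times a nonzero constant depending on $\alpha$. Put $\pi_i:=\prod_{j\in I_i}s_j$. Let $\omega:=1$ for odd $n$ and $\omega:=s_{m-1}$ for even $n$. Since ${\bm e}_{j+1}\equiv s_j{\bm e}_j$ for $j\in I_1\cup I_2$, and by \eqref{eq:col}, the images are, up to positive factors,
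\begin{equation}\label{eq:plane}
\begin{gathered}
u^\sigma\mapsto-(\pi_2,\pi_1\sigma),\qquad w^\tau\mapsto(\omega\tau,-1),\\
c\mapsto(s_{m-1}-s_{m-2},\ \mu s_{m-1})\quad\text{if $n$ is even.}
\end{gathered}
\end{equation}
The image of $j^{-s_j}$ is a nonzero multiple of $(0,1)$ for $j\in I_1$, of $(1,0)$ for $j\in I_2$, and of $(1,\mu)$ for the leftover direction. So if $e$ is incident with $\alpha$ and $x$ has image $(x_1,x_2)$, then in $A$ the form $Y_e(x)$ is a nonzero multiple of
\begin{equation}\label{eq:forms}
x_1,\qquad x_2,\qquad\text{or}\qquad x_2-\mu x_1,
\end{equation}
according as the direction of $e$ lies in $I_1$, lies in $I_2$, or is the leftover one.

We say that $e$ has \emph{type 1} if $Y_e(u^+)Y_e(u^-)>0>Y_e(w^+)Y_e(w^-)$, and \emph{type 2} if both inequalities are reversed. For an edge of either type define
\[
\rho_e(\sigma,\tau):=\frac{Y_e(u^\sigma)}{Y_e(w^\tau)},\qquad
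\Phi(e):=\left|\frac{Y_e(u^+)Y_e(u^-)}{Y_e(w^+)Y_e(w^-)}\right|.
\]

\begin{prop}\label{prop:type}
An edge of $\Gamma$ that joins a black and a white vertex and has its direction in $I_i$ is of type $i$.
\end{prop}
\begin{proof}
By \eqref{eq:color}, $r_e(u^\sigma,w^\tau)$ is a constant times $\sigma\tau$. So for each $x\in\{u^\pm,w^\pm\}$, one element $y$ of the other pair satisfies $r_e(x,y)\neq r_e(x,c)$. By Proposition~\ref{prop:force}, the four signs are those in $A$. They are given by \eqref{eq:plane} and \eqref{eq:forms}.
\end{proof}

If $e,f$ are the two edges of $\Gamma$ at $\alpha$, then $Y_e$ and $Y_f$ are linear forms on the same plane. Hence there is a real number $\lambda$ with
\begin{equation}\label{eq:wedge}
Y_e(x)Y_f(y)-Y_e(y)Y_f(x)=\lambda[x,y]_\alpha\qquad\text{for all $x,y$.}
\end{equation}

\begin{prop}\label{prop:turn}
Let $e$ and $f$ be edges of types 1 and 2, respectively, that meet at $\alpha$. Then $\Phi(e)>\Phi(f)$ if $\alpha$ is black, and $\Phi(e)<\Phi(f)$ if $\alpha$ is white.
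\end{prop}
\begin{proof}
There are constant signs $\eta,\eta'$ with $\sgn\rho_e=\eta\tau$ and $\sgn\rho_f=\eta'\sigma$. The sign of $Y_e(w^\tau)Y_f(w^\tau)$ is a constant times $\tau$. Dividing \eqref{eq:wedge} by this product gives
\[
\sgn(\rho_e-\rho_f)=\theta\,\tau\,\sgn[u^\sigma,w^\tau]_\alpha,
\]
where $\theta\in\{-1,0,1\}$ does not depend on $(\sigma,\tau)$.

If $\alpha$ is black, the right side is a constant times $\sgn\rho_e$. Evaluating at a pair where $\rho_e$ and $\rho_f$ have opposite signs shows that this constant is $1$. Therefore $|\rho_e|>|\rho_f|$ at the two pairs $(\sigma,\tau)=\pm(\eta\eta',1)$, where the signs agree. The product of these two inequalities is $\Phi(e)>\Phi(f)$.

If $\alpha$ is white, the right side is a constant times $\sgn\rho_f$, and the same evaluation shows that the constant is $-1$. Now $|\rho_e|<|\rho_f|$ at those two pairs, and so $\Phi(e)<\Phi(f)$.
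\end{proof}

The next proposition is needed only for even $n$.

\begin{prop}\label{prop:gray}
Let $e$ and $f$ be the edges of $\Gamma$ before and after a gray vertex $\beta$. Then both have type 2, and $\Phi(e)<\Phi(f)$.
\end{prop}
\begin{proof}
Let $\beta^-$ and $\beta^+$ be the white and the black neighbor of $\beta$. Evaluate $\pi_1$, $\pi_2$ and $\omega$ at $\beta$. The pair $(s_{m-2},s_{m-1})$ equals $(\omega,\omega)$ at $\beta^-$, $(-\omega,\omega)$ at $\beta$, and $(-\omega,-\omega)$ at $\beta^+$. Introduce the signed columns
\[
U^\sigma:=\pi_2\,u^{-\pi_1\pi_2\sigma},\qquad W^\tau:=w^{\omega\tau},\qquad D:=\omega c.
\]
Using these in place of $u^\sigma,w^\tau,c$ affects neither the types, nor $\Phi$, nor Proposition~\ref{prop:force}. The left half of the table lists their images \eqref{eq:plane}, up to positive factors. The right half lists the signs of the edge minors, up to a common factor in each row.
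\[
\begin{array}{c|ccc|ccc}
 &U^\sigma&W^\tau&D&[U^\sigma,W^\tau]&[U^\sigma,D]&[W^\tau,D]\\\hline
\beta^-&(1,\sigma)&(\tau,-1)&(0,1)&-\sigma\tau&1&\tau\\
\beta&(-1,\sigma)&(\tau,-1)&(2,\mu)&\max(\sigma,\tau)&-\sigma&1\\
\beta^+&(-1,\sigma)&(-\tau,-1)&(0,-1)&1&1&\tau
\end{array}
\]
When two images are independent, the sign is that of their determinant. The remaining signs follow from \eqref{eq:N} and admissibility. At $\beta$ these are the entries with $\sigma=\tau$, and the set that belongs to $N$ is the one with $\tau=1$.

Apply \eqref{eq:forms} at $\beta$. After multiplying each of $Y_e,Y_f$ by a fixed sign, their signs in $A$ are
\begin{equation}\label{eq:graysigns}
\begin{array}{c|ccc}
 &U^\sigma&W^\tau&D\\\hline
Y_e&\sigma&-1&1\\
Y_f&\sigma&-1&-1
\end{array}
\end{equation}
We claim that \eqref{eq:graysigns} holds in $A'$ too. For both edges the first table gives, up to a common factor, $r(U^\sigma,D)=-\sigma$ and $r(W^\tau,D)=\tau$. It also gives $r(U^\sigma,W^\tau)=1$, except that $r_e(U^+,W^+)=r_f(U^-,W^-)=-1$. Thus Proposition~\ref{prop:force} applies to both edges with
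\[
(x,y,z)=(D,U^+,W^+),\quad(U^+,W^-,D),\quad(W^-,U^+,D).
\]
It also applies to $e$ with $(W^+,U^+,D)$ and to $f$ with $(U^-,W^-,D)$.

Only $Y_e(U^-)$ and $Y_f(W^+)$ remain. In $\Pi_\beta$ we have
\[
[U^-,D]_\beta\,W^+=[W^+,D]_\beta\,U^-+[U^-,W^+]_\beta\,D,
\]
and the three coefficients have the same sign. So $Y_e(W^+)<0<Y_e(D)$ implies $Y_e(U^-)<0$. Likewise $Y_f(U^-)<0$ and $Y_f(D)<0$ imply $Y_f(W^+)<0$. This proves the claim, and both edges have type 2.

Normalize the sign of $[\cdot,\cdot]_\beta$ as in the first table. Taking $(x,y)=(W^+,D)$ in \eqref{eq:wedge} gives $\lambda>0$. Taking $(x,y)=(U^\sigma,W^\sigma)$ then shows that
\[
\frac{Y_e(U^\sigma)}{Y_e(W^\sigma)}-\frac{Y_f(U^\sigma)}{Y_f(W^\sigma)}
\]
has sign $\sigma$. Both fractions have sign $-\sigma$, so the first is smaller in absolute value. Multiplying over $\sigma=\pm1$ gives $\Phi(e)<\Phi(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonreal}]
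By Propositions~\ref{prop:type} and~\ref{prop:gray}, the edge after each black vertex has type 1, and all other edges have type 2. Thus $\Gamma$ passes from type 1 to type 2 at white vertices, and from type 2 to type 1 at black vertices. By Propositions~\ref{prop:turn} and~\ref{prop:gray}, $\Phi$ increases strictly at every vertex. This is impossible on a cycle.
\end{proof}

\subsubsection*{Step 5.}
We first show that $\mathcal Q$ is rich enough to control the signs on $Z$, with one exception, independently of the signs elsewhere.

\begin{prop}\label{prop:interp}
Let $n\neq6$.
\begin{itemize}
\item[\rm(a)] Some $g_0\in\mathcal Q$ vanishes on $Z$ and at no other odd set.
\item[\rm(b)] If $C_0$ lies over a white vertex, then every real function on $Z\setminus\{C_0\}$ extends to a member of $\mathcal Q$.
\end{itemize}
\end{prop}
\begin{proof}
\emph{Odd $n$.} The odd sets are parametrized by $s_1,\dots,s_{2k+1}$. The space $\mathcal Q$ is spanned by $1$ and the products $s_is_{i+1}\cdots s_j$ with $i\leq j\leq2k+1$. It contains
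\[
g_1:=\sum_{t=1}^{k-2}\bigl((1+s_{u-t})(1-s_{u-t-1})+(1+s_{u+t})(1-s_{u+t+1})\bigr).
\]
This function vanishes exactly over the pairs $(\gamma,\gamma')$ of ladder sets. Encode a ladder set $\gamma$ by $r:=|\gamma\cap[k-1]|$ and $h:=|\gamma\cap\{k\}|$, and encode $\gamma'$ by $r',h'$ in the same way.

For $0\leq t\leq k$ put $P_t:=s_{u-1}\cdots s_{u-t}$ and $P'_t:=s_{u+1}\cdots s_{u+t}$. On ladder sets, $P_t=(-1)^{\min(t,r)}$ for $t<k$, and these functions span all functions of $r$. Also $P_k=(-1)^{r+h}$. The analogous statements hold for $P'_t$. The products $P_tP_{t'}$, $P'_tP'_{t'}$ and $s_uP_tP'_{t'}$ belong to $\mathcal Q$. Hence, over pairs of ladder sets, $\mathcal Q$ provides every function of the form
\[
F_1(\gamma)+F_2(\gamma')+s_u(-1)^{r+r'}K,\qquad K=K_0(r,r')+hK_1(r')+h'K_2(r)+hh'K_3,
\]
with arbitrary functions $F_1,F_2,K_0,K_1,K_2$ and an arbitrary constant $K_3$.

Let $g_2\in\mathcal Q$ correspond to $F_1=F_2=0$ and
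\[
K=\tfrac12d(d-1)+h(k-1-r')+h'r-(k-1)hh',\qquad d:=r-r'.
\]
The zeros of $K$ are as follows.
\[
\begin{array}{c|l|l}
(h,h')&K&\text{zeros}\\\hline
(0,0)&d(d-1)/2&d\in\{0,1\}\\
(1,0)&d(d-1)/2+k-1-r'&r=r'=k-1\\
(1,1)&d(d+1)/2&d\in\{0,-1\}\\
(0,1)&d(d-1)/2+r&r=r'=0
\end{array}
\]
These are exactly the vertices of $\Gamma$. So $g_0:=\Lambda g_1+g_2$ satisfies (a) for large $\Lambda$.

Statement (b) follows from a more precise one.
\begin{itemize}
\item[($*$)] A function $g$ on $Z$ extends to a member of $\mathcal Q$ if $\sum_{j}(-1)^j\sum_{C\text{ over }\alpha_j}g(C)=0$.
\end{itemize}
To prove it, write $g=g'(\alpha)+s_ug''(\alpha)$. The equations $F_1(\gamma)+F_2(\gamma')=g'$ can be solved one after another along $\Gamma$. The last equation is consistent because the alternating sum of $g'$ vanishes.

It remains to see that $K$ can take arbitrary values on $\Gamma$. For fixed $r=r'$, the pairs $(h,h')$ that occur are $(0,0)$ and $(1,1)$, together with $(1,0)$ if $r=k-1$ and $(0,1)$ if $r=0$. For $k\geq2$ these at most three values can be set through $K_0(r,r)$, $K_1(r)$ and $K_2(r)$. For $k=1$ we use $K_3$ as well. Every vertex of $\Gamma$ with $r\neq r'$ is determined by $(r,r')$, so its value can then be set through $K_0(r,r')$.

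\medskip
\emph{Even $n$.} Now $k\geq2$. Bars denote the objects of dimension $n-1=2k+3$. Identify an odd set $C$ with $(\bar C,\zeta)$, where $\bar C$ is the odd subset of $[m-1]$ with the same $s_1,\dots,s_{m-2}$, and $\zeta:=|C\cap\{m-1\}|$. Then
\[
{\bm p}=(\bar{\bm p},\,(1-2\zeta)b),\qquad b:=p_{m-1}-\mu p_1\neq0.
\]
Consequently, $\mathcal Q$ contains every function
\begin{equation}\label{eq:evenQ}
F+\zeta bL,\qquad\text{where $F\in\bar{\mathcal Q}$ and $L$ is a linear form in $\bar{\bm p}$.}
\end{equation}
The projection $Z\to\bar Z$ is two-to-one at the four sets over $\alpha_0$ and $\alpha_{2k}$, which we call \emph{double}. Elsewhere it is one-to-one, with $\zeta=0$ over $\alpha_j$ for $0<j<2k$, and $\zeta=1$ for $2k<j<4k$.

Split $\bar{\bm p}=({\bm p}^1,{\bm p}^2)$ into two blocks of length $k+1$. Changing $s_u$ negates ${\bm p}^2$ and fixes ${\bm p}^1$. Over $\alpha_0$ both blocks are constant, and over $\alpha_{2k}$ both alternate. So the four vectors of the double sets are linearly independent. They span the space $S$ of vectors whose two blocks each have period two.

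For (b), choose $L$ so that at each double set $bL$ equals the prescribed difference between the values for $\zeta=1$ and $\zeta=0$. The prescribed values now determine $F$ on $\bar Z\setminus\{\bar C_0\}$, and such an $F$ exists by the odd case.

For (a), note that a $\pm1$-vector of period two is constant or alternating. Since $k\geq2$, the double sets are therefore the only members of $\bar Z$ with $\bar{\bm p}\in S$. Choose $L=L_1({\bm p}^1)+L_2({\bm p}^2)$ to vanish on $S$ and at no other member of $\bar Z$. The sum of $bL$ over the two sets above $(\gamma,\gamma')$ is
\[
2p_{m-1}L_2-2\mu L_1.
\]
The first term depends only on $\gamma'$. The second depends only on $\gamma$ and vanishes for $\gamma_0$ and $\gamma_k$. So the alternating sum over $\alpha_{2k},\dots,\alpha_{4k-1}$ telescopes to zero. By ($*$), some $F\in\bar{\mathcal Q}$ equals $-bL$ over these vertices and $0$ over $\alpha_0,\dots,\alpha_{2k-1}$. Then $F+\zeta bL$ vanishes on $Z$, and equals $\pm bL\neq0$ at every other odd set that projects into $\bar Z$. Adding a large multiple of $\bar g_0$ gives (a).
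\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every admissible $N$, the orientation $\mathcal O_N$ has property (1) by Step 2 and property (2) by Theorem~\ref{thm:nonreal}. Faces of PLCP-orientations are PLCP-orientations. For (3) it therefore suffices to choose $N$ so that, on each facet, $\mathcal O_N$ agrees with some PLCP-orientation of the $n$-cube.

The two facets on which $s_n$ is fixed do not depend on $N$, so Proposition~\ref{prop:quad} with $g=1$ covers them. For a facet on which $s_j$ is fixed, with $j\leq m$, we need a function $g\in\mathcal Q$ that is positive on the members of $N$ in the facet and negative on its other odd sets. Adding a small constant removes any zeros outside the facet, and Proposition~\ref{prop:quad} then applies.

First let $n\neq6$. Take the admissible $N$ with $N\setminus Z=\{C\mid g_0(C)>0\}$. Both components of $\alpha_{2t+1}$ run through all ladder sets, including $\emptyset$ and $[k]$. It follows that every $s_j$ with $j\leq m$ takes both values on the odd sets over white vertices. So one such set $C_0$ lies outside the given facet. By Proposition~\ref{prop:interp}(b), some $g\in\mathcal Q$ has the required signs on $Z\setminus\{C_0\}$. For large $\Lambda$, the function $g+\Lambda g_0$ has the required signs at all odd sets other than $C_0$.

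Now let $n=6$. We take the admissible family
\[
N=\bigl\{\{2\},\ \{5\},\ \{1,3,4\},\ \{1,2,3,4,5\},\ \{1,2,3\},\ \{2,4,5\}\bigr\}.
\]
Formula \eqref{eq:evenQ} still provides members of $\mathcal Q$. Here $F$ is any function of $(s_1,s_2,s_3)$ orthogonal to $s_1s_3$, the form $L$ is any combination of $1,s_1,s_1s_2,s_1s_2s_3$, and $\sgn b=s_1s_2s_3$. Each facet under consideration contains eight odd sets.

If $s_4$ or $s_5$ is fixed, these sets are parametrized by $(s_1,s_2,s_3)$, and $F$ alone gives all functions orthogonal to $\nu:=s_1s_3$. If $s_1$, $s_2$ or $s_3$ is fixed, then $F$ is an arbitrary function of the other two of these signs. The form $L$ is then any such function orthogonal to $\xi:=s_3$, $s_3$ or $s_2$, respectively. So we obtain all functions orthogonal to $\nu:=s_4\xi/b$. Up to a constant factor, the sign of $\nu$ is as follows.
\[
\begin{array}{c|ccccc}
\text{fixed sign}&s_1&s_2&s_3&s_4&s_5\\\hline
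\sgn\nu&s_2s_4&s_1s_4&s_1s_4&s_1s_3&s_1s_3
\end{array}
\]
The hyperplane $\nu^\perp$ meets every open orthant except those of $\nu$ and $-\nu$. Each of these two orthants has exactly four positive coordinates. The only facet with exactly four members of $N$ is $s_2=-1$. There $s_1s_4$ takes different values on the members $\{2\}$ and $\{1,2,3\}$. Hence the required orthant is never one of the two exceptions.
\end{proof}

\section{Further properties}\label{sec:last}
\subsection{Other insights}
An orientation with a unique source and sink in every face is \emph{Holt--Klee} if every $d$-face contains $d$ internally disjoint directed paths from its source to its sink. It is \emph{strongly Holt--Klee} if this remains true after all edges in any set of directions are reversed. Every PLCP-orientation is strongly Holt--Klee \cite{GMR08,FGKS14}. For odd $n$, this necessary condition does not detect our examples.

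\begin{prop}
Let $n\geq5$ be odd, and let $\mathcal O_N$ be the orientation constructed for Theorem~\ref{thm:main}. For $j\leq m$, its edge in direction $j$ leaves $B$ if and only if $|B\cap[j]|$ is odd. Moreover, $\mathcal O_N$ is acyclic and strongly Holt--Klee.
\end{prop}
\begin{proof}
It suffices to check the rule at the endpoint $B$ for which $C=B\cap[m]$ is odd. There $\chi_A(B)=-s_n$, and the minor of $A$ on $B[j]$ is $-s_n((\adj V_C){\bm c})_j=-s_ny_j$. The product of the two signs is $y_j=s_1\cdots s_j$, which proves the rule.

Thus both facets with fixed $s_n$ carry the same orientation $\mathcal K$, that of the Klee--Minty cube \cite{KMi72}. It is acyclic, because each of its edges decreases the parity vector $(|C\cap[j]|\bmod2)_{j\leq m}$ lexicographically. A directed cycle of $\mathcal O_N$ would project to a nontrivial closed directed walk of $\mathcal K$. So $\mathcal O_N$ is acyclic.

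Now reverse any set of directions. The proper faces were realizable, so only the whole cube has to be checked. The source $X$ and the sink $X'$ of $\mathcal K$ are adjacent, since changing $s_1$ exchanges incoming and outgoing directions at a vertex of $\mathcal K$. The facet $\mathcal K$ has $m$ internally disjoint paths from $X$ to $X'$, and one of them is the edge $XX'$.

If the source and the sink of the cube lie in the same copy of $\mathcal K$, the other copy provides one more path. Otherwise the edges in direction $n$ at $X$ and $X'$ both point from the copy of the source to the copy of the sink. One of $X,X'$ is even, so the same is true at every even set. The edge $XX'$ now yields two paths. Each of the other $m-1$ paths has length at least three, and changes copies at an even interior vertex. In both cases we obtain $n$ internally disjoint paths.
\end{proof}

In particular, for $n=5$ the orientation $\mathcal O_N$ is the one described in the introduction.

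\subsection{Conclusions}
The oriented matroid axioms describe the PLCP-orientations up to dimension four and in no higher dimension. From dimension five on they remain insufficient even when every proper face is known to be realizable.

Two questions are left open. We have not counted the nonrealizable POMCP-orientations of the $5$-cube. We have also not decided whether the minimal examples can be chosen acyclic and strongly Holt--Klee when $n$ is even.

\end{document}
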